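# The Price of Sparsity in Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $k$ linear features, each using at most $r$ variables, can reconstruct a data matrix, compared with its top $k$ principal components. It was known that $O(k/\epsilon)$ nonzeros per feature suffice for a $(1+\epsilon)$-approximation, but only $\Omega(1/\epsilon)$ were known to be necessary. For $r\le k$, the best known ratio was the $k+1$ of column selection. We determine the worst-case ratio for every $k$ and every $r\ge3$. It is $1+\Theta(k/r)$ for $r\ge k$, and $\Theta\big(\sqrt{k/(r\ln(2k/r))}\big)$ for $r<k$. The upper bound combines spectral sparsification with a simulation of linear circuits by sparse features. The lower bound applies a polynomial method to the principal angles of a random subspace.

## 1 Introduction

The subject of this paper is sparse Principal Component Analysis (PCA) with several components. PCA replaces the $d$ variables of a dataset by the $k$ linear features from which the data can best be reconstructed. A principal component typically involves all the variables, which makes it hard to interpret and expensive to evaluate. A common remedy is to require that the coefficient vector of each feature, its *loading vector*, have at most $r$ nonzeros [JTU03, ZHT06, dEJL07].

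Sparse features retain less information, and one would like to know how much less. Magdon-Ismail and Boutsidis [MB16] asked for the best approximation to PCA that is achievable at a given sparsity. They showed that $r=O(k/\epsilon)$ suffices to come within a factor $1+\epsilon$ of the reconstruction error of PCA. They also gave a lower bound of order $k/\epsilon$, but it concerns the *combined* sparsity, which is the number of variables used by all $k$ features together. For an individual loading vector it yields only $\Omega(1/\epsilon)$.

Two questions remained. Can the loading vectors be made $k$ times sparser by giving them different supports? And what is achievable when $r\le k$, where a common support of size $r$ offers nothing beyond selecting columns? We answer both.

- **Features with fewer than $k$ variables (Theorem 1).** For any dataset and any $3\le r<k$, we construct $k$ features of sparsity $r$ whose error is $O\big(\sqrt{k/(r\ln(2k/r))}\big)$ times that of PCA. The best earlier ratio we know of is $k+1$, which is optimal for $r=1$ [DRVW06]. So three variables per feature already reduce the ratio from $k+1$ to $O(\sqrt{k/\log k})$.
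- **Orthonormal loading vectors (Theorem 2).** If the loading vectors must also be orthonormal, we obtain the ratio $O(k/r)$ for every $r\le k$. The relative error bounds of [MB16] need $r>k$.
- **A matching lower bound (Theorem 3).** The ratio of Theorem 1 is optimal up to a constant, and the ratio is $1+\Omega(k/r)$ for $r\ge k$. This holds even if only the *average* sparsity is at most $r$. The bound on combined sparsity implies only $1+\Omega(1/r)$.
- **The sparsity needed for relative error $\epsilon$ (Corollary 4).** A $(1+\epsilon)$-approximation takes $\Theta(k/\epsilon)$ nonzeros per loading vector and $\Theta(k^2/\epsilon)$ in total, in the worst case. This closes the gap of a factor $k$.

The proofs rest on two structural results. Lemma 9 shows that features consisting of a single variable can, at arbitrarily small cost, also serve as the gates of a circuit that computes a few dense features. Lemma 11 replaces a union bound over all sparse loading matrices, however ill-conditioned, by a count of monomials.

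### 1.1 Background

Let $X\in\mathbb R^{m\times d}$ contain $m$ points described by $d\ge k$ variables. For $j\ge0$, let
$$T_j(X)=\min_{\operatorname{rank}(Y)\le j}\|X-Y\|_F^2 ,$$
so that $T_k(X)$ is the error of PCA. An *encoder* is a matrix $H\in\mathbb R^{d\times k}$. Its columns are the loading vectors, and the columns of $XH$ are the features. Following [MB16], its *loss* is the error of the best linear decoder,
$$\ell(X,H)=\min_{Z}\|X-XHZ\|_F^2 .$$
The loss depends on $H$ only through its column span, and $\ell(X,H)\ge T_k(X)$. We call $H$ *$r$-sparse* if each of its columns has at most $r$ nonzeros.

**Definition (price of sparsity).** For integers $k,r\ge1$,
$$\rho(k,r)=\sup_{X}\ \inf_{H\ r\text{-sparse}}\ \frac{\ell(X,H)}{T_k(X)},$$
where $X$ ranges over matrices of all sizes with rank greater than $k$.

If $\operatorname{rank}(X)\le k$, some $k$ columns of $X$ give zero loss, so we assume $\operatorname{rank}(X)>k$ throughout. Our bounds are expressed through
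$$\Phi(k,r)=\begin{cases}\sqrt{\dfrac{k}{r\ln(2k/r)}} & \text{if } r<k,\\[3mm] k/r & \text{if } r\ge k.\end{cases}$$
Note that $\Phi(k,r)\ge1$ when $r\le k$.

## 2 Statement of our main results

We give the two constructions first, then the lower bound and the resulting characterization. Running times count operations on real numbers, with the Singular Value Decomposition (SVD) as a primitive.

### 2.1 Upper Bounds

**Theorem 1.** *There is an absolute constant $C$ and a randomized algorithm with expected polynomial running time which, given $X$ and $3\le r<k$, always returns an $r$-sparse $H\in\mathbb R^{d\times k}$ with*
$$\ell(X,H)\le C\,\Phi(k,r)\,T_k(X).$$
*A deterministic polynomial time variant achieves $\ell(X,H)\le48\sqrt{k/r}\;T_k(X)$.*

The loading vectors of Theorem 1 are not orthogonal. When orthogonality is required, a simpler construction gives the following.

**Theorem 2.** *There is a deterministic polynomial time algorithm which, given $X$ and $1\le r\le k$, returns an $r$-sparse $H\in\mathbb R^{d\times k}$ with $H^TH=I_k$ and*
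$$\ell(X,H)\le\frac{20(k+1)}{r}\,T_k(X).$$

### 2.2 Lower Bound

The next theorem restricts only the total number of nonzeros. It assumes nothing about their positions or magnitudes.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $k,r\ge1$ there is an invertible $X\in\mathbb R^{d\times d}$, with $k<d\le1000\max\{k,r\}$, such that every $H\in\mathbb R^{d\times k}$ with at most $kr$ nonzeros satisfies*
$$\ell(X,H)\ge\big(1+c\,\Phi(k,r)\big)\,T_k(X).$$
*For $r\ge k$ one may take $c=1/2000$.*

**Corollary 4.** *For all $k\ge1$ and $r\ge3$,*
$$\rho(k,r)=1+\Theta\big(\Phi(k,r)\big).$$
*For $0<\epsilon\le1$, guaranteeing $\ell(X,H)\le(1+\epsilon)T_k(X)$ for every $X$ takes sparsity $\Theta(k/\epsilon)$, and $\Theta(k^2/\epsilon)$ nonzeros in total. All implied constants are absolute.*

### 2.3 Discussion

For small $\epsilon$, distinct supports save at most a constant factor in the worst case over the common support used in [MB16]. For $r<k$ the dependence on $k/r$ changes from linear to roughly a square root. The logarithm appears in both bounds because the *position* of a nonzero carries about $\log(k/r)$ bits.

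The encoders of Theorem 1 rely on cancellation in the decoder and can be badly conditioned. The loss $\ell$ permits this, and Theorem 3 covers such encoders. For orthonormal loading vectors our bounds match when $r=\Omega(k)$, and we do not determine the price when $r=o(k)$.

Since $\rho(k,1)=k+1$ [DRVW06], the only sparsity for which the order of $\rho(k,r)-1$ remains open is $r=2$. There it lies between $c\,\Phi(k,2)$ and $k$. *Average* sparsity two is settled, because for $r=3$ the encoder of Theorem 1 has at most $2k$ nonzeros.

## 3 Preliminaries

We write $e_1,\dots,e_d$ for the standard basis, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\|\cdot\|_2$ for the spectral norm. We use the inequality $\|AB\|_F\le\|A\|_F\|B\|_2$. A matrix is *orthonormal* if its columns are.

### 3.1 Column Selection

The first lemma gives the cost of replacing one dense feature by a single variable. It is the elimination step of Osinsky [Osi23] (see also [CK24]), and we include the proof.

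**Lemma 5.** *Let $\operatorname{rank}(R)>j\ge1$. One can find a nonzero column $Re_i$ such that the orthogonal projection $\Pi$ onto $(Re_i)^\perp$ satisfies*
$$T_{j-1}(\Pi R)\le\frac{j+1}{j}\,T_j(R).$$

*Proof.* Let $V$ hold the top $j$ right singular vectors of $R$. Put $E=R-RVV^T$ and $v_i=V^Te_i$. Since $\sum_i\|v_i\|^2=j$, some $i$ has $v_i\ne0$ and $\|Ee_i\|^2/\|v_i\|^2\le\|E\|_F^2/j$. Also $Re_i\neq0$, because $v_i\ne0$ and $\sigma_j(R)>0$.

Let $w=Vv_i/\|v_i\|^2$. As $\Pi Re_i=0$,
$$\Pi R=\Pi RVV^T(I-e_iw^T)+\Pi E(I-e_iw^T).$$
The first term has rank at most $j-1$, because $V^T(I-e_iw^T)=(I_j-v_iv_i^T/\|v_i\|^2)V^T$. Since $Ew=0$, the squared Frobenius norm of the second term is at most
$$\|E\|_F^2+\|Ee_i\|^2/\|v_i\|^2\le(1+1/j)\,T_j(R).\qquad\square$$

### 3.2 Spectral Sparsification

We use the dual-set lemma of Boutsidis, Drineas and Magdon-Ismail [BDM14], which extends the method of Batson, Spielman and Srivastava [BSS12]. We quote it in the matrix form of [BM13].

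**Lemma 6** ([BDM14]). *Let $V\in\mathbb R^{d\times q}$ be orthonormal, $E\in\mathbb R^{m\times d}$, and $q<n\le d$. A deterministic polynomial time algorithm finds $\Psi\in\mathbb R^{d\times n}$, each of whose columns is a multiple of a standard basis vector, with*
$$\sigma_q(V^T\Psi)\ge1-\sqrt{q/n},\qquad\|E\Psi\|_F\le\|E\|_F .$$

### 3.3 Gaussian Matrices

**Lemma 7.** *Let $G\in\mathbb R^{d\times k}$, with $d\ge k$, and $M\in\mathbb R^{k\times k}$ each have independent standard Gaussian entries.*

*(a) For $u>0$, $\ \Pr[\sigma_k(G)\le\sqrt d-\sqrt k-u]\le e^{-u^2/2}$.*

*(b) For every integer $p\ge1$, $\ \mathbb E\det(M)^{2p}\le(k+2p)^{kp}$.*

*(c) There are absolute constants $C_0\ge1$ and $0<c_0\le1/5$ such that, for all integers $1\le t\le k/2$,*
$$\Pr\big[\sigma_{k-t+1}(M)>C_0t/\sqrt k\big]\le C_0e^{-c_0t^2}.$$

Part (a) is in [DS01], and part (c) is a theorem of Szarek [Sza91]. For (b), recall that $\det(M)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_k^2$, and that $\mathbb E(\chi_i^2)^p=i(i+2)\cdots(i+2p-2)$.

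## 4 Structural bounds for sparse encoders

Lemmas 8 and 9 underlie the algorithms, and Lemmas 10 and 11 underlie the lower bound.

### 4.1 Encoders with Few Dense Features

We first show that $q$ dense features and $k-q$ single variables achieve the ratio $O(k/q)$. Moreover, the dense features tolerate a perturbation of constant spectral norm.

**Lemma 8.** *Let $0\le q\le k/4$ be an integer. In deterministic polynomial time one can find*

- *$S\in\mathbb R^{d\times(k-q)}$, whose columns are distinct standard basis vectors,*
- *$\Psi\in\mathbb R^{d\times4q}$, whose columns are multiples of standard basis vectors, and*
- *an orthonormal $U\in\mathbb R^{4q\times q}$,*

*with the following property. If $\|\Delta\|_2\le\eta<1$ and $D=\Psi(U+\Delta)$, then $[S,D]$ has rank $k$ and*
$$\ell(X,[S,D])\le\left(1+4\Big(\frac{1+\eta}{1-\eta}\Big)^2\right)\frac{k+1}{q+1}\,T_k(X).$$
*For $q=0$ the matrices $\Psi$, $U$ and $D$ are empty.*

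*Proof.* Starting from $X$, apply Lemma 5 for $j=k,k-1,\dots,q+1$, each time replacing the current matrix by its projection. Each step lowers the rank by one, so the hypothesis of that lemma persists. A chosen column becomes zero and is not chosen again.

Let $S$ select the chosen columns. The final matrix is $R=(I-P)X$, where $P$ is the orthogonal projection onto the span of $XS$. The factors telescope to
$$T_q(R)\le\frac{k+1}{q+1}\,T_k(X).\tag{1}$$
For $q=0$ we are done. Otherwise, the span of $X[S,D]$ is the orthogonal sum of the spans of $XS$ and $RD$. Hence $\ell(X,[S,D])=\ell(R,D)$.

Let $V$ hold the top $q$ right singular vectors of $R$, and let $E=R-RVV^T$. Take $\Psi$ from Lemma 6 with $n=4q$, and let $U$ be an orthonormal basis of the row space of $V^T\Psi$. Then $V^T\Psi=KU^T$, where $K\in\mathbb R^{q\times q}$ and $\sigma_q(K)\ge1/2$. So $V^TD=K(I+U^T\Delta)$ is invertible, and
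$$\|(V^TD)^{-1}\|_2\le\frac2{1-\eta}.$$
Since $RS=0$, we have $V^TS=0$, and it follows that $[S,D]$ has rank $k$.

Use the decoder $(V^TD)^{-1}V^T$. It reconstructs $RVV^T$ exactly, and $EV=0$, so
$$\ell(R,D)\le\|E-ED(V^TD)^{-1}V^T\|_F^2=\|E\|_F^2+\|E\Psi(U+\Delta)(V^TD)^{-1}\|_F^2 .$$
Now use $\|E\Psi\|_F^2\le\|E\|_F^2=T_q(R)$, the bound $\|U+\Delta\|_2\le1+\eta$, and (1). $\square$

Next we make the dense features sparse. An *$r$-program of length $g$* for a matrix $D\in\mathbb R^{d\times q}$ is a list $w_1,\dots,w_g\in\mathbb R^d$ such that

- each $w_j$ is a linear combination of at most $r-1$ of the vectors $e_1,\dots,e_d,w_1,\dots,w_{j-1}$, and
- each column of $D$ is a linear combination of at most $r$ of the vectors $e_1,\dots,e_d,w_1,\dots,w_g$.

**Lemma 9.** *Let the columns of $S\in\mathbb R^{d\times(k-q)}$ be standard basis vectors. Given an $r$-program of length at most $k-q$ for $D\in\mathbb R^{d\times q}$, and given $\xi>0$, one can compute in polynomial time an $r$-sparse $H\in\mathbb R^{d\times k}$ with*
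$$\sqrt{\ell(X,H)}\le\sqrt{\ell(X,[S,D])}+\xi .$$

For an example with $r=3$, take the loading vectors
$$e_1-\delta(e_3+e_4),\qquad e_2-e_1-\delta e_5,\qquad e_2+\delta(e_6+e_7).$$
As $\delta\to0$, their span tends to the span of $e_1$, $e_2$ and $e_3+\dots+e_7$. The coordinates $1$ and $2$ carry the partial sums, and in the limit they are still available as features.

*Proof.* Pad the program with zero vectors to length $k-q$, and let $W=[w_1,\dots,w_{k-q}]$. In matrix form the program reads
$$W=A+WB,\qquad D=A'+WB',$$
where $B$ is strictly upper triangular. Corresponding columns of $A$ and $B$ have at most $r-1$ nonzeros between them, and corresponding columns of $A'$ and $B'$ have at most $r$. For $\delta>0$ define
$$H=\big[\,S-SB-\delta A,\ \ SB'+\delta A'\,\big].\tag{2}$$
Multiplication by $S$ does not increase the number of nonzeros of a vector, so $H$ is $r$-sparse.

The first block of $H$ equals $(S-\delta W)(I-B)$, and the second equals $(S-\delta W)B'+\delta D$. As $I-B$ is invertible, $H$ has the same column span as $[S-\delta W,\,D]$. Let $Z$ be an optimal decoder for $[S,D]$, and let $Z_1$ consist of its first $k-q$ rows. Using $Z$ as a decoder for $[S-\delta W,\,D]$ gives
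$$\sqrt{\ell(X,H)}\le\sqrt{\ell(X,[S,D])}+\delta\,\|XWZ_1\|_F .$$
Take $\delta=\xi/(1+\|XWZ_1\|_F)$. $\square$

### 4.2 Principal Angles of Sparse Encoders

Fix $d\ge\max\{25k,r\}$. Let $\mathcal H$ be the set of matrices in $\mathbb R^{d\times k}$ that have rank $k$ and at most $kr$ nonzeros. Given $H\in\mathcal H$ and an orthonormal $V\in\mathbb R^{d\times k}$, let $Q$ be an orthonormal basis of the span of $H$, and put
$$\gamma_i=\gamma_i(H,V)=\sigma_i(Q^TV)\in[0,1],\qquad i=1,\dots,k.$$
These are the cosines of the principal angles between the two spans. Small cosines force a large loss. We use the convention $1/0=\infty$.

**Lemma 10.** *Suppose that $V$ and $\tau>0$ satisfy $\sum_i\gamma_i(H,V)^{-2}\ge k+\tau$ for all $H\in\mathcal H$. Then there is an invertible $X\in\mathbb R^{d\times d}$ such that every $H\in\mathbb R^{d\times k}$ with at most $kr$ nonzeros has*
$$\ell(X,H)\ge\Big(1+\frac\tau{2d}\Big)T_k(X).$$

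*Proof.* Let $\mu=\tau+1$, $\Sigma=I+\mu VV^T$ and $X=\Sigma^{1/2}$. Then $T_k(X)=d-k$, so it suffices to show that $\ell(X,H)\ge d-k+\tau/2$. If $H$ has rank less than $k$, then $\ell(X,H)\ge T_{k-1}(X)=d-k+1+\mu$.

For $H\in\mathcal H$, projecting $X$ onto the span of $XQ$ gives
$$\ell(X,H)=\operatorname{tr}\Sigma-\operatorname{tr}\big((Q^T\Sigma Q)^{-1}Q^T\Sigma^2Q\big)=d+\mu k-\sum_{i=1}^k\frac{1+(2\mu+\mu^2)\gamma_i^2}{1+\mu\gamma_i^2}.$$
Rearranging,
$$\ell(X,H)=d-k+\sum_{i=1}^k\frac{1-\gamma_i^2}{\gamma_i^2+1/\mu}.$$
If some $\gamma_i^2\le1/\mu$, that term alone is at least $(\mu-1)/2=\tau/2$. Otherwise the sum is at least $\frac12\sum_i(\gamma_i^{-2}-1)\ge\tau/2$. $\square$

We choose $V$ at random. Let $G\in\mathbb R^{d\times k}$ be standard Gaussian, let $V=G(G^TG)^{-1/2}$, and let $\mathcal E$ be the event $\sigma_k(G)\ge\sqrt d/2$. Since $d\ge25k$, Lemma 7(a) with $u=3/2$ gives $\Pr[\mathcal E]\ge1/2$. For each fixed $H\in\mathcal H$, the matrix $M=Q^TG$ is a $k\times k$ standard Gaussian matrix, and
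$$\gamma_i(H,V)\le\frac{2}{\sqrt d}\,\sigma_i(M)\quad\text{for all $i$, on the event }\mathcal E.\tag{3}$$

It remains to pass from a fixed $H$ to all of $\mathcal H$. Rounding the entries of $H$ to a grid does not work, since Lemma 9 shows that arbitrarily small entries can change the span substantially. We use polynomials instead.

**Lemma 11.** *Let $\varphi$ be a nonzero real polynomial of degree at most $p$ that is nonnegative on $[0,1]$. Define*
$$f_V(H)=\prod_{i=1}^k\varphi\big(\gamma_i(H,V)^2\big),\qquad \beta=\sup_{H\in\mathcal H}\mathbb E\big[\mathbf 1_{\mathcal E}\,f_V(H)\big],\qquad h=\Big(\frac{e^2d\,(2p+r)}{r^2}\Big)^{kr}.$$
*Then some orthonormal $V$ satisfies $f_V(H)\le4h\beta$ for all $H\in\mathcal H$.*

*Proof.* Let $\mathcal F$ be the linear span of the functions $f_V:\mathcal H\to\mathbb R$ over all orthonormal $V$. Every function in $\mathcal F$ is bounded. We claim that $\dim\mathcal F\le h$.

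For every complex $z$,
$$\det(H^TVV^TH-zH^TH)=\det(H^TH)\prod_i(\gamma_i^2-z),$$
and the left side is a homogeneous polynomial of degree $2k$ in the entries of $H$. Factor $\varphi$ into linear terms. It follows that $\det(H^TH)^pf_V(H)$ is a homogeneous polynomial of degree $2pk$, whose coefficients we may take to be real.

A monomial that involves more than $kr$ distinct entries vanishes on $\mathcal H$. The number of remaining monomials is at most
$$\binom{kd}{kr}\binom{2pk+kr}{kr}\le\Big(\frac{ed}r\Big)^{kr}\Big(\frac{e(2p+r)}r\Big)^{kr}=h.$$
The factor $\det(H^TH)^p$ is positive on $\mathcal H$ and does not depend on $V$, so the claim follows.

Let $u_1,\dots,u_s$ be a basis of $\mathcal F$. The supremum of $|\det(u_a(H_b))_{a,b}|$ over $H_1,\dots,H_s\in\mathcal H$ is positive and finite. Fix $H_1,\dots,H_s$ attaining at least half of it. By Cramer's rule, for each $H\in\mathcal H$ there are $\alpha_1,\dots,\alpha_s\in[-2,2]$ such that $f(H)=\sum_b\alpha_bf(H_b)$ for all $f\in\mathcal F$. As $f_V\ge0$, every $V$ satisfies
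$$\sup_{H\in\mathcal H}f_V(H)\le2\sum_{b=1}^sf_V(H_b).$$
The matrices $H_b$ do not depend on $V$. So the expectation of the right side, conditioned on $\mathcal E$, is at most $2s\beta/\Pr[\mathcal E]\le4h\beta$. $\square$

## 5 Proofs of Main Theorems

### 5.1 Proof of Theorem 1

By Lemmas 8 and 9, we want the largest $q$ for which the dense features have a program of length at most $k-q$. Algorithm 1 rounds their coefficients to small integers, so that partial sums can be shared.

> **Algorithm 1: Sparse Encoder** (Theorem 1)
>
> **Input:** $X\in\mathbb R^{m\times d}$ and integers $3\le r<k$.
> **Output:** an $r$-sparse $H\in\mathbb R^{d\times k}$.
>
> 1. Set $b=1+\lfloor\log_{16}(k/r)\rfloor$, $\ q=\lfloor\sqrt{krb}/100\rfloor$ and $n=4q$.
> 2. Compute $S,\Psi,U$ by Lemma 8. If $q=0$, return $S$.
> 3. Round each entry of $5\sqrt n\,U$ to an adjacent integer, independently and without bias, to get $J$. Repeat until $\Delta=J/(5\sqrt n)-U$ has $\|\Delta\|_2\le1/2$.
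> 4. Build an $r$-program for $\Psi J$ as described below.
> 5. Return the matrix (2) for $S$ and $D=\Psi J$.

Since $b\le16^{b-1}\le k/r$, we have $q\le k/100$, so Lemma 8 applies. Suppose first that $q\ge1$.

*Rounding.* In one trial of step 3, the entries of $\Delta$ are independent, have mean zero, and lie in intervals of length $1/(5\sqrt n)$. For unit vectors $x$ and $y$, Hoeffding's inequality gives
$$\Pr[x^T\Delta y\ge1/4]\le e^{-25n/8}.$$
The unit spheres of $\mathbb R^n$ and $\mathbb R^q$ have $\frac14$-nets of sizes at most $9^n$ and $9^q$, and $\|\Delta\|_2$ is at most twice the maximum of $x^T\Delta y$ over these nets. So a trial fails with probability at most $9^{5n/4}e^{-25n/8}\le e^{-n/3}<1/2$.

Each column of $U$ has $\ell_1$ norm at most $\sqrt n$. Hence each column of $J$ has $\ell_1$ norm at most $5n+n=6n$.

*The program.* We use Lupanov's method of tabulating all short partial sums [Lup56]. Let $\psi_1,\dots,\psi_n$ be the columns of $\Psi$. A starting position $a\in\{1,\dots,n\}$ and a word over the alphabet $\{+,-,\to\}$ define a vector as follows. Start from zero and read the word. The letters $+$ and $-$ add $\psi_a$ and $-\psi_a$, and the letter $\to$ advances $a$ cyclically.

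List these vectors for all starting positions and all words of length $1,\dots,b$, in order of length. Each is obtained from the vector of its prefix by adding zero or one of the $\pm\psi_a$. Since $r-1\ge2$, this table is a valid beginning of an $r$-program. Its length is at most $\frac32n3^b$.

Encode column $j$ of $J$ by writing, for $a=1,\dots,n$, the sign of $J_{aj}$ repeated $|J_{aj}|$ times, followed by $\to$. This word has length at most $7n$. Cutting it into pieces of length at most $b$ expresses column $j$ of $\Psi J$ as a sum of $N\le\lceil7n/b\rceil$ table entries.

While more than $r$ summands remain, replace $r-1$ of them by their sum, and append that sum to the program. Each step lowers the number of summands by $r-2\ge r/3$. So one column takes at most
$$3(N-1)/r\tag{4}$$
steps, which is at most $21n/(br)$.

Using $\sqrt{k/r}\ge4^{b-1}$ and $\sqrt b\,(3/4)^b\le0.8$, the whole program has length at most
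$$6q\,3^b+\frac{84q^2}{br}\le\frac{6k}{100}\cdot\frac{\sqrt b\,3^b}{4^{b-1}}+\frac{84k}{10^4}\le\frac k4\le k-q .$$

*The loss.* The matrices $\Psi J$ and $\Psi(U+\Delta)$ have the same span. Lemma 8 with $\eta=1/2$ gives
$$\ell(X,[S,\Psi J])\le37\,\frac{k+1}{q+1}\,T_k(X).$$
Apply Lemma 9 with $\xi=(\sqrt{38}-\sqrt{37})\sqrt{T_k(X)}$, which is positive. Then
$$\ell(X,H)\le38\,\frac{k+1}{q+1}\,T_k(X)\le7600\sqrt{\frac k{rb}}\;T_k(X).$$
For $q=0$ the same inequalities follow directly from Lemma 8. Finally, $k/r<16^b$ implies $\ln(2k/r)\le4b$, which gives the stated bound. We have not optimized the constant.

At most $k/4+q$ columns of $H$ have more than one nonzero. For $r=3$ the total is therefore at most $2k$, as claimed in Section 2.3.

*The deterministic variant.* Take $q=\lfloor\sqrt{kr}/4\rfloor\le k/4$ and $D=\Psi U$, with no rounding and no table. Each column of $D$ is a sum of $4q$ multiples of standard basis vectors. By (4), $D$ has a program of length at most $12q^2/r\le3k/4\le k-q$. Lemma 8 with $\eta=0$ and Lemma 9 with $\xi=(\sqrt6-\sqrt5)\sqrt{T_k(X)}$ give the ratio $6(k+1)/(q+1)\le48\sqrt{k/r}$.

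*Running time.* Both variants use $O(k)$ SVDs, one call to Lemma 6, and a program of length at most $k$. Step 3 takes at most two trials in expectation. $\square$

### 5.2 Proof of Theorem 2

Apply Lemma 8 with $q=\lfloor r/4\rfloor$ and $\eta=0$. The encoder $[S,D]$ has rank $k$ and ratio at most $5(k+1)/(q+1)\le20(k+1)/r$. The matrix $D$ has at most $4q\le r$ nonzero rows.

Set to zero the rows of $D$ that $S$ selects, and then orthonormalize the columns of $D$. Neither operation changes the span of $[S,D]$ or creates a nonzero row in $D$. The resulting encoder is orthonormal and $r$-sparse. $\square$

### 5.3 Proof of Theorem 3

In each regime we choose a polynomial for Lemma 11 and then apply Lemma 10.

**The case $r\ge k$.** Let $d=1000r$, $p=20r$ and $\varphi(x)=x^p$. By (3) and Lemma 7(b),
$$\beta\le\Big(\frac{4(k+2p)}d\Big)^{pk}\le0.164^{pk}.$$
Also $4h=4(41000e^2)^{kr}\le3^{20kr}=3^{pk}$. Lemma 11 gives a $V$ such that $\prod_i\gamma_i^{2p}\le2^{-pk}$ for every $H\in\mathcal H$. By the inequality of arithmetic and geometric means, $\sum_i\gamma_i^{-2}\ge2k$. Lemma 10 with $\tau=k$ gives the ratio $1+k/(2000r)$.

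**The case $r<k$.** Let $\Lambda=kr\ln(2k/r)$, so that $\Lambda\ge1$ and $\Phi(k,r)=k/\sqrt\Lambda$. With $C_0,c_0$ from Lemma 7(c), define
$$C_1=\sqrt{\frac{2\,(10+\ln(8C_0))}{c_0}},\qquad c_1=\frac{c_0}{16C_0^2},\qquad t=\lceil C_1\sqrt\Lambda\rceil\le2C_1\sqrt\Lambda .$$

If $t>c_1k$, then $\Phi(k,r)\le2C_1/c_1$. An encoder with at most $kr$ nonzeros has at most $k^2$, so the first case with $r=k$ gives the ratio $1+1/2000$. This suffices for a small enough $c$.

Assume now that $t\le c_1k$. In particular $t\le k/2$. Set
$$d=25k,\qquad\nu=\Big\lfloor\frac k{C_0t}\Big\rfloor\ge\frac{k}{2C_0t}.$$
We detect small cosines with the Fejér kernel. The identity
$$F(\sin^2\theta)=\Big(\frac{\sin\nu\theta}{\nu\sin\theta}\Big)^2$$
defines a polynomial $F$ of degree $\nu-1$, because $\sin^2\nu\theta$ is a polynomial of degree $\nu$ in $\sin^2\theta$ that vanishes at zero. For $x\in[0,1]$,
$$0\le F(x)\le\min\Big\{1,\frac1{\nu^2x}\Big\},\qquad\text{and}\qquad F(x)\ge\frac4{\pi^2}>\frac25\ \text{ if }x\le\frac1{\nu^2}.\tag{5}$$
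For the last bound, let $\theta\in[0,\pi/2]$ have $\sin\theta\le1/\nu$. Then $\nu\theta\le\pi/2$, so $\sin\nu\theta\ge\frac2\pi\nu\theta\ge\frac2\pi\nu\sin\theta$.

Let $\varphi=(1-F/2)^t$. It maps $[0,1]$ into $[0,1]$. Its degree is at most $\nu t\le k$, so we take $p=k$.

Fix $H\in\mathcal H$. Suppose that $\mathcal E$ holds and that $\sigma_{k-t+1}(M)\le C_0t/\sqrt k$. By (3), the $t$ smallest cosines are then at most $C_0t/k\le1/\nu$. By (5), each of them contributes a factor of at most $(4/5)^t$ to $f_V(H)$. Since $f_V(H)\le1$ always, Lemma 7(c) gives
$$\beta\le(4/5)^{t^2}+C_0e^{-c_0t^2}\le2C_0e^{-c_0t^2}.$$
Moreover,
$$h\le\Big(\frac{75e^2k^2}{r^2}\Big)^{kr}\le\Big(\frac{2k}r\Big)^{10kr}=e^{10\Lambda}.$$
By Lemma 11 and the choice of $C_1$, there is a $V$ such that, for all $H\in\mathcal H$,
$$f_V(H)\le8C_0\,e^{10\Lambda-c_0t^2}\le e^{-c_0t^2/2}.\tag{6}$$

In the other direction, $1-y/2\ge e^{-y}$ for $y\in[0,1]$. So (5) gives
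$$f_V(H)\ge\exp\Big(-t\sum_iF(\gamma_i^2)\Big)\ge\exp\Big(-\frac t{\nu^2}\sum_i\gamma_i^{-2}\Big).\tag{7}$$
Comparing (6) with (7), and using $t\le c_1k$, we find for all $H\in\mathcal H$ that
$$\sum_i\gamma_i^{-2}\ge\frac{c_0t\nu^2}2\ge\frac{2c_1k^2}t\ge k+\frac{c_1k^2}t .$$
Lemma 10 with $\tau=c_1k^2/t$ gives the ratio
$$1+\frac{c_1k}{50t}\ge1+\frac{c_1}{100C_1}\,\Phi(k,r).\qquad\square$$

### 5.4 Proof of Corollary 4

Theorem 3 gives the lower bound on $\rho(k,r)$, and Theorem 1 gives the upper bound for $3\le r<k$.

For $r\ge k$ we use the following result of [MB16], which builds on [BDM14]. There is an absolute constant $C_2$ such that, for every $X$ and $0<\epsilon\le1$, some encoder with at most $C_2k/\epsilon$ nonzero rows has loss at most $(1+\epsilon)T_k(X)$. For $r\ge C_2k$ this gives $\rho(k,r)\le1+C_2k/r$. For $k\le r<C_2k$, Theorem 2 gives $\rho(k,r)\le\rho(k,k)\le40$, which is $1+O(k/r)$ in that range.

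The same result shows that sparsity $O(k/\epsilon)$, and hence $O(k^2/\epsilon)$ nonzeros, suffice for the ratio $1+\epsilon$.

Conversely, suppose that $z$ nonzeros in total suffice for every $X$. Then $z\ge k$, since encoders of rank less than $k$ have unbounded ratio. Put $r=\lceil z/k\rceil\le2z/k$. Theorem 3 gives $c\,\Phi(k,r)\le\epsilon$. If $r\ge k$, this says $r\ge ck/\epsilon$. If $r<k$, it forces both $\epsilon\ge c$ and $k/r=O(1)$, so again $r=\Omega(k/\epsilon)$. Thus $z=\Omega(k^2/\epsilon)$, and the sparsity must be $\Omega(k/\epsilon)$. $\square$

## 6 Related work

Sparse PCA has a large literature. Early methods use $\ell_1$ penalties [JTU03, ZHT06] or semidefinite relaxations [dEJL07]. Work on approximation algorithms, such as [APKD15, CPR16], compares the output with the best *sparse* solution. Statistical work, such as [VL13], assumes that the principal subspace is itself sparse. Here the data is arbitrary and the benchmark is unrestricted PCA.

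The closest work is [MB16], from which we take the model and the upper bound for large $r$. Its bounds come from column subset selection, where $\Theta(k/\epsilon)$ columns are necessary and sufficient for relative error $\epsilon$ [DV06, GS12, BDM14]. An $r$-sparse encoder may involve $kr$ columns, which is why that reduction loses a factor $k$ in the lower bound. Our lower bound counts the parameters of the encoder instead of the columns it uses.

Several ingredients of our proofs have earlier sources. Lemma 8 joins the elimination step of [Osi23] to the dual-set sparsification and the oblique projection bound of [BDM14]. Writing a circuit as a sparse matrix with one auxiliary index per gate is classical (see, for example, [Val79]), and the limit $\delta\to0$ is a degeneration of the kind used for border rank [Bin80]. The point of Lemma 9 is that no auxiliary variables or features are needed, because variables that were already selected can play that role. The logarithmic saving from a table of partial sums is due to Lupanov [Lup56].

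In Lemma 11, the choice of points by a nearly maximal determinant is the argument behind Auerbach bases and barycentric spanners [AK08]. Barvinok [Bar02] bounded the maximum of a polynomial by a high moment and the dimension of a space of polynomials. The exponent $t^2$ in Szarek's estimate [Sza91] is what makes this approach match the upper bound.
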